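# A Sharp Threshold for Zero Lifting in the Disjoint Perfect Matchings Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many blocks of a block structured problem a facet can involve and still be sure to remain a facet when further blocks are added with zero coefficients. We answer the question, up to an additive constant, for edge-disjoint perfect matchings of $K_n$, with $n$ even and sufficiently large. We leave aside the facets defined by the edge capacity constraints. Every other facet for $r\le\lfloor n/4\rfloor-1$ matchings remains a facet for any larger feasible number of matchings. For every $r$ between $n/4+C$ and $n/2-C$, where $C$ is an absolute constant, we construct one that does not. In this range any $r$ disjoint perfect matchings can still be completed to a 1-factorization, so the failure is not caused by infeasibility.

*Key words:* Integer Programming; Block structured problems; Zero lifting; Perfect matchings

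## 1. Introduction

In this paper we study the limits of zero lifting for block structured problems with disjoint variable constraints.

Felici and Gentile [6] give conditions under which a facet of one block is also a facet of the complete problem. Their class $\mathcal C_B$ is defined by a completion property: a solution of one block can be completed so that any unused element appears in any other block. Their first application is the Disjoint Perfect Matchings Problem on $K_n$. Helmberg [7] proves a one-block lifting theorem for the $m$-cost ATSP with $m\ge3$. Chen, Günlük and Lodi [2, Proposition 1] show that a face of a block lifts to a face of at least the same dimension when every block solution can be completed.

All these results start from a single block. The natural way to strengthen them is to start from a facet involving $r$ blocks. For perfect matchings and large $n$, the completion property of $\mathcal C_B$ holds for groups of up to $n/2-1$ blocks, which suggests that lifting should work equally far. We show that it works up to $r=n/4+O(1)$ and no further, the capacity constraints being excepted as in [6]. We know of no earlier result on this threshold.

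Section 2 states both bounds and proves the positive one. Section 3 constructs the facets that do not lift, and Section 4 draws the consequences. The next example shows where $n/4$ comes from.

**Example 1.1.** Split the vertices of $K_n$ into two *sides* $A$ and $B$ with $|A|-|B|=2\delta$. Edges within a side are *inner* edges, and the others are *cross* edges. Let $q_e$ be $1$ inside $A$, $-1$ inside $B$, and $0$ on cross edges. Every perfect matching $M$ has $q(M)=\delta$.

Partition the inner edges into $D^+$ and $D^-$. Let $c$ equal $q$ on $D^+$ and $0$ elsewhere. Take $r$ disjoint perfect matchings, let $\xi$ be the incidence vector of the unused edges, and put $d=n-1-r$. Let $M$ be any further perfect matching among the unused edges.

If all of $D^+$ is used, then $c(M)=0$ and $c\xi=0$. If all of $D^-$ is used, then $c(M)=\delta$ and $c\xi=d\delta$. In both cases

$$d\,c(M)=c\xi. \tag{1}$$

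So if each root of a facet uses all of $D^+$ or all of $D^-$, every added block satisfies an extra equation on the lifted face. When the sides are nearly equal, a vertex meets about $n/2$ inner edges, and about $n/4$ matchings suffice to cover either half of them. The difficulty is to find a *facet* all of whose roots are of these two kinds.

## 2. Lifting theorems

Let $n$ be even and $K_n=(V,E)$. We identify edge sets with their incidence vectors, and write $E(W)$ for the edges inside a vertex set $W$. For $1\le k\le n-1$ let

$$P^k=\operatorname{conv}\{(x^1,\dots,x^k): x^1,\dots,x^k \text{ are pairwise disjoint perfect matchings of } K_n\}.$$

The vertices of $P^k$ are its *solutions*, and the solutions on a face are the *roots* of that face. For a solution of $P^r$, the edges of $\xi=\mathbf 1-\sum_{i\le r}x^i$ are *free*. A *capacity facet* is a facet defined by $\xi_e\ge0$ for some edge $e$.

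**Definition 2.1.** *For a face $F$ of $P^r$ and $k>r$, the zero lifting of $F$ is the face $F^k=\{x\in P^k:(x^1,\dots,x^r)\in F\}$ of $P^k$.*

**Theorem 2.1.** *Let $n$ be even and sufficiently large, let $1\le r\le\lfloor n/4\rfloor-1$, and let $r<k\le n-1$. If $F$ is a facet of $P^r$ and is not a capacity facet, then $F^k$ is a facet of $P^k$.*

**Theorem 2.2.** *There is a constant $C$ with the following property. If $n$ is even and sufficiently large and $n/4+C\le r\le n/2-C$, then $P^r$ has a facet $F$, not a capacity facet, such that for all $r<k\le n-1$*

$$\dim F^k\le \dim P^k-1-\bigl(\min\{k,n-2\}-r\bigr).$$

*In particular, $F^k$ is not a facet for any such $k$.*

A *potential* is a vector in $\mathbb R^E$ of the form $w_{vv'}=\pi_v+\pi_{v'}$. It has the same total on all perfect matchings. It is determined by its values on any connected nonbipartite spanning subgraph.

A *brick* is a 3-connected graph that has a perfect matching after the deletion of any two vertices. Bricks are nonbipartite. We use two published results.

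**(A)** (Edmonds, Lovász and Pulleyblank [5].) The perfect matching polytope of a brick $G$ has dimension $|E(G)|-|V(G)|$. Hence a weight function with the same total on all perfect matchings of $G$ agrees with a potential on $G$.

**(B)** (Csaba, Kühn, Lo, Osthus and Treglown [3].) For sufficiently large even $n$, every regular graph on $n$ vertices of degree at least $n/2$ has a 1-factorization.

**Lemma 2.1.** *Let $n$ be even and sufficiently large, and let $G$ be a regular graph on $V$ of degree at least $n/2+2$. If $w$ does not agree with a potential on $G$, then some 1-factorization of $G$ has two members of different $w$-weight.*

*Proof.* A graph on $V$ of minimum degree at least $n/2+1$ is 3-connected, and by Dirac's theorem it is a brick. By (A), $G$ has two perfect matchings of different weight. By Dirac's theorem a third one is disjoint from both, and it differs in weight from at least one of them. Extend this disjoint pair by (B). ∎

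*Proof of Theorem 2.1.* By (B), every solution of $P^r$ extends to a 1-factorization of $K_n$. So $F^k$ is a nonempty proper face.

Let $f=\sum_{i\le k}f^ix^i$ be constant on $F^k$. If $k<n-1$, put $f^i=0$ for $i>k$. If $k=n-1$, subtract the constant function $\sum_i f^{n-1}x^i$. In both cases $f^{n-1}=0$, and $f$ is constant on the ordered 1-factorizations that begin with a root of $F$.

Fix $r<i<n-1$ and a root $z$ of $F$, and let $G_z$ be the graph of its free edges. Any two members of a 1-factorization of $G_z$ can serve as blocks $i$ and $n-1$, in either order. They therefore have the same $f^i$-weight. By Lemma 2.1, $f^i$ agrees on $G_z$ with a potential $p_z$.

For two roots $z,z'$, the graph $G_z\cap G_{z'}$ has minimum degree at least $n-1-2r\ge n/2+1$. It is a brick, so $p_z=p_{z'}$. Moreover, every edge $e$ is free in some root. Otherwise $F$ would lie in, and hence equal, the proper face $\xi_e=0$. Thus $f^i$ is a potential on all of $E$.

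Up to a constant, $f$ is now a function of the first $r$ blocks, and it is constant on $F$. On $P^k$ it is therefore a multiple of the slack of $F$ plus a constant. Hence $F^k$ is a facet. ∎

## 3. A facet that does not lift

In this section we prove Theorem 2.2. The construction has three kinds of blocks.

- One *control block* holds a variable but bounded number of very heavy edges.
- *Cycle blocks* trade one edge for about $n/4$ lighter ones. Three levels of such trades turn the choice made by the control into the choice between $D^+$ and $D^-$.
- *Spare blocks* collect the remaining edges that must be used.

The inequality is obtained by taking absolute values in an equation, as is usual for disjunctive cuts (see e.g. [1], [8]).

### 3.1. The control block

**Lemma 3.1.** *There are a finite set $W$, a set $T\subseteq E(W)$, an integer $t$, and an affine function $\phi$ on $\mathbb R^{E(W)}$ with the following properties. Put $\tau(J)=t+\frac12-|J\cap T|$. Then $\phi(J)\le|\tau(J)|$ for every matching $J\subseteq E(W)$. Let $\mathcal J$ be the set of matchings attaining equality, and let the sign of $J$ be the sign of $\tau(J)$. Then:*

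*a) a linear function that is constant on the positive members of $\mathcal J$, and constant on the negative ones, is zero;*

*b) for each sign $\varepsilon=\pm1$ and each edge $e$, some $J\in\mathcal J$ has $\varepsilon\tau(J)\ge100$ and $e\notin J$.*

*Proof.* Let $\Omega=\{0,1,2\}^{4\times4}$, and let $S\subset\Omega$ consist of the indicator matrices of the four rows and the four columns.

A matrix in the affine hull of $S$ has entries $\alpha_a+\alpha'_b$ and entry sum 4. If it lies in $\Omega$, normalize so that $\min_a\alpha_a=0$. Then all $\alpha_a,\alpha'_b$ are nonnegative integers with total 1, so the matrix is in $S$. Hence some integer affine function $\psi$ vanishes on $S$ and nowhere else on $\Omega$.

Let $K=100.5$. Choose an integer matrix $\tau_0$ with row sums $100,100,100,-302$ and column sums $-101,-101,-101,301$. Choose a real matrix $\phi_0$ whose row sums and column sums are both $K,K,K,3K$. For a large integer $\Lambda$ put

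$$\tilde\tau(X)=\langle\tau_0,X\rangle+\tfrac12+\Lambda\psi(X).$$

Then $\langle\phi_0,X\rangle\le|\tilde\tau(X)|$ on $\Omega$, with equality on $S$. On $S$ we have $|\tilde\tau|>100$, and $\tilde\tau$ is positive on exactly three rows and one column.

Write $\tilde\tau(X)=t'+\frac12-\sum g_{ab}X_{ab}$ with integers $t'$ and $g_{ab}$. For each cell $(a,b)$ take a cycle of length $2|g_{ab}|+4$. Replace each vertex by two twins and each edge by a *bundle* $K_{2,2}$. Let $\Gamma$ be the disjoint union of these sixteen graphs, and $W$ its vertex set.

A perfect matching $J$ of $\Gamma$ has alternately $X_{ab}$ and $2-X_{ab}$ edges in the bundles of cell $(a,b)$. This defines a linear map $J\mapsto X(J)$ onto $\Omega$. Put $|g_{ab}|$ bundles into $T$, of the first kind if $g_{ab}>0$ and of the second kind otherwise. For a suitable $t$ we get $\tau(J)=\tilde\tau(X(J))$.

Let $\mathcal S$ be the set of perfect matchings of $\Gamma$ with $X(J)\in S$, and let $\bar x$ be their average. Consider the lower convex envelope of the values $|\tau(J)|$ over the matching polytope of the complete graph on $W$. Every convex combination of matchings equal to $\bar x$ uses only perfect matchings of $\Gamma$. On these, $\langle\phi_0,X(J)\rangle$ is a minorant that is tight on $\mathcal S$. So the envelope at $\bar x$ equals the average of $|\tau|$ over $\mathcal S$.

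Let $\phi$ be the affine function of a full-dimensional piece of the envelope containing $\bar x$. Then $\mathcal J$ contains $\mathcal S$ and affinely spans $\mathbb R^{E(W)}$.

For each cell fix one matching with $X_{ab}=0$ and one with $X_{ab}=1$. The four resulting row matchings have the same sum as the four column matchings. So the two constants in (a) satisfy $3c_++c_-=c_++3c_-$. They are equal, and (a) follows because $\mathcal J$ spans.

For (b), take a member of $\mathcal S$ of sign $\varepsilon$. If it contains $e$, exchange one end of $e$ with its twin. ∎

Put $R=|W|$. By (a), every vertex of $W$ is missed by some member of $\mathcal J$. Since $\tau$ takes both signs, $|\tau|\le R/2$, and so $R\ge200$. We call $J\in\mathcal J$ *strong* if $|\tau(J)|\ge100$.

### 3.2. The inequality

Write $n=4h+2\delta$ with $\delta\in\{1,2\}$. Take sides with $|A|=2h+2\delta$, $|B|=2h$ and $W\subset A$. Let $q$ and $d$ be as in Example 1.1. Fix the constants

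$$\Delta=2R^2+4R+83,\qquad s=12(\Delta+5)+2,\qquad C=5s+1 .$$

Throughout, $h$ is large, and the constants in $O(\cdot)$ do not depend on $n$ or $r$.

**Blocks.** Block 1 is the control, and the others are *ordinary*. There are $m=h-R^2$ cycle blocks: $R$ of type 2, $R$ of type 3, and the rest of type 1. There are $s$ spare blocks of each type $1,\dots,4$. All remaining blocks are spare blocks of type 0. The bounds on $r$ give at least $s$ of these, and at most $h-5$ spare blocks in all.

By Walecki's construction, the complete graph on $B$ has $h-1$ edge-disjoint Hamilton cycles and the one on $A$ has at least $h$. Discard those that use an edge of $E(W)$. Give each cycle block its own $A$-cycle and its own $B$-cycle. Inner edges on none of these $2m$ cycles are *leftover* edges. On each side they form a regular graph of degree between $2R^2-1$ and $2R^2+3$.

On each cycle choose a subpath, its *switch*, with $2\delta+1$ edges on an $A$-cycle and one edge on a $B$-cycle. Choose the switches greedily so that they avoid $W$ and no vertex lies in more than 40 of them. This is possible because at each step at most $R+6h/40$ vertices of a side are excluded, and each rules out at most 6 of at least $2h$ placements.

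Let $H$ consist of the leftover edges, the switches, and the cycles of the blocks of types 2 and 3. Its maximum degree is at most $\Delta$.

**Edge classes.** We partition the inner edges into classes $E_0,\dots,E_4$, with values

$$(\ell_0,\ell_1,\ell_2,\ell_3,\ell_4)=(0,1,h,h^2,h^3).$$

- On both cycles of a block of type $j$, the switch has class $j+1$. The other $2h-1$ edges have classes $j,0,j,\dots,0,j$ in order.
- The edges of $T$ have class 4.
- For each class and each side, between $10h$ and $20h$ leftover edges not meeting $W$ are put in that class. These are the *reserve* edges.
- All other leftover edges have class 0.

For $j=1,\dots,4$ define

$$\beta_j=q(E_j)-\delta\cdot\#\{\text{spare blocks of type } j\}-\delta\cdot\#\{\text{cycle blocks of type } j-1\}.$$

Apart from the contribution of the reserve edges, $|\beta_j|\le2h+O(1)$. We can therefore choose the numbers of reserve edges so that

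$$\beta_4=t,\qquad \beta_1+\beta_2h+\beta_3h^2=\lfloor h^3/2\rfloor+1,\qquad 0\le\beta_1,\beta_2,\beta_3<h .$$

Then $\beta_3=h/2+O(1)$. Define $\theta\in(0,1)$ by $\theta d\delta=\lfloor h^3/2\rfloor+1-h^3/2$.

Put $u_e=\ell_jq_e$ for $e\in E_j$, and $u_e=0$ on cross edges. For $\varepsilon=\pm1$ put

$$\mu=u-\theta q,\qquad D^\varepsilon=\{e:\varepsilon\mu_e<0\}.$$

Thus $D^+$ consists of the $A$-side of class 0 and the $B$-sides of classes $1,\dots,4$. The set $D^-$ consists of the other inner edges.

**Cycle states.** A *cycle state* of a cycle block is a perfect matching of $K_n$ contained in its two cycles. There are four. For a block of type $j$, each state $M$ satisfies

$$q(M\cap E_{j+1})=\delta+\kappa,\qquad q(M\cap E_j)=-h\kappa \tag{2}$$

for some $\kappa\in\{-1,0,1\}$, its *position*. Changing the matching on one cycle changes the position by one.

In position $+1$ the block uses the class 0 edges of its $A$-cycle and the class $j$ edges of its $B$-cycle. In position $-1$ the sides are reversed. So in position $\varepsilon$ it uses every edge of $D^\varepsilon$ on its cycles outside the switches.

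**The graphs $Z_i$.** Each ordinary block $i$ gets a connected nonbipartite spanning graph $Z_i$, and a potential $\pi^i$ that agrees with $u$ on $Z_i$.

For a spare block of type $j$, the graph $Z_i$ consists of $E_j$ and all cross edges, and $\pi^i=\ell_jq$.

For a cycle block of type $j$, let $v_1,\dots,v_{2h}$ be the path complementary to the switch, on either cycle. Put

$$p(v_{2l+1})=(h/2-l)\ell_j,\qquad p(v_{2l})=(l-h/2)\ell_j,$$

and $p=h\ell_j/2$ on the interior vertices of the switch. For every cycle edge, the sum of $p$ over its ends is the value of its class. Let $\pi^i$ have vertex weights $p$ on $A$ and $-p$ on $B$. Let $Z_i$ consist of the two cycles and all cross edges whose ends have the same value of $p$.

**Lemma 3.2.** *For a cycle block $i$, the graph $Z_i$ is a brick.*

*Proof.* Two-colour each cycle properly. Since $p(v_l)=p(v_{2h+1-l})$, every vertex has neighbours of both colours on the other cycle. It follows that deleting two vertices leaves $Z_i$ connected.

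An even cycle with two vertices of opposite colours deleted has a perfect matching. So it remains to find a perfect matching of $Z_i-v-w$ in two cases.

Suppose $v,w$ lie on different cycles. Match a cycle neighbour of $v$ to a vertex on the cycle of $w$ whose colour is opposite to that of $w$.

Suppose $v,w$ lie on the same cycle and have the same colour. Match their successors to two vertices of opposite colours on the other cycle.

In both cases what remains of each cycle has a perfect matching. ∎

For ordinary blocks put $a^i=u-\pi^i$. For the control put $a^1=u$ outside $E(W)$ and $a^1=0$ on $E(W)$. For a solution of $P^r$ write $J=x^1\cap E(W)$.

Evaluating $\pi^i$ on a perfect matching of $Z_i$ gives $\pi^ix^i=\delta\ell_j$ for a spare block of type $j$. By (2), it gives $\pi^ix^i=\delta\ell_{j+1}$ for a cycle block of type $j$. Since $u\xi+\sum_iux^i=u(E)$ and $q\xi=d\delta$, every solution satisfies

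$$\mu\xi+\sum_{i=1}^r a^ix^i=\sum_{j=1}^4\ell_j\beta_j-\theta d\delta-h^3|J\cap T|=h^3\tau(J). \tag{3}$$

Put $\hat a^i_e=|a^i_e|$, with one exception. If all members of $\mathcal J$ that miss a vertex $w\in W$ have the same sign $\varepsilon$, put $\hat a^1_e=\varepsilon a^1_e$ for the edges $e$ from $w$ to $V\setminus W$. None of these edges has class 4, so they satisfy $|a^1_e|\le h^2$.

Our inequality is

$$\sum_{e\in E}|\mu_e|\,\xi_e+\sum_{i=1}^r\hat a^ix^i\ \ge\ h^3\phi(J). \tag{4}$$

Call $e$ *$\varepsilon$-admissible* for block $i$ if $\hat a^i_e=\varepsilon a^i_e$. Every edge is admissible for at least one sign. Edges with $a^i_e=0$, in particular those of $Z_i$, are admissible for both.

**Lemma 3.3.** *Inequality (4) is valid for $P^r$. Its set of roots is $X^+\cup X^-$, where $X^\varepsilon$ consists of the solutions in which $J$ is a member of $\mathcal J$ of sign $\varepsilon$, all edges of $D^\varepsilon$ are used, and every block uses only $\varepsilon$-admissible edges.*

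*Proof.* Suppose $J\notin\mathcal J$. By (3), the left side of (4) is at least $h^3|\tau(J)|-2Rh^2$. This exceeds $h^3\phi(J)$ for large $h$.

Suppose $J\in\mathcal J$ has sign $\varepsilon$. Each term on the left of (4) is at least $\varepsilon$ times the corresponding term of (3). This includes the exceptional terms, because the control can use an edge from $w$ to $V\setminus W$ only if $J$ misses $w$. So the left side is at least $h^3|\tau(J)|=h^3\phi(J)$. Equality holds exactly when it holds term by term. ∎

### 3.3. Completing partial solutions

We repeatedly use a consequence of Hall's theorem: a balanced bipartite graph has a perfect matching if each vertex is adjacent to at least half of the other side. In particular, a matching of bounded size and $q$-weight $\delta$ can be completed by cross edges that avoid any given graph of bounded degree.

**Definition 3.1.** *A partial solution of sign $\varepsilon$ assigns disjoint perfect matchings to the control, to all cycle blocks, and to at most two spare blocks. It also specifies a set $Y$ of at most three further edges, none in $D^\varepsilon$. We require the following.*

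1. *The control has $J\in\mathcal J$ of sign $\varepsilon$. Its remaining edges are cross edges, at most $R$ reserve edges of class 0, and at most one other edge.*
2. *All cycle blocks but at most one are in cycle states. The exceptional block $i$, if there is one, has at most one edge outside $Z_i$ and is counted as having position 0.*
3. *All but at most two of the cycle blocks of types 1 and 2 have position $\varepsilon$.*
4. *Each assigned spare block has at most four inner edges.*

Let $\kappa_j$ be the sum of the positions of the cycle blocks of type $j$, and put $\kappa_0=0$.

**Lemma 3.4.** *Suppose a partial solution of sign $\varepsilon$ satisfies one of the following conditions:*

*a) $J$ is strong and $10\le\varepsilon\kappa_3\le20$;*

*b) $\kappa_3=\tau(J)-\frac12$, all cycle blocks are in cycle states, no spare block is assigned, $Y=\emptyset$, and the control has no edge of class 4 outside $J$.*

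*Then each unassigned spare block $i$ can be given a perfect matching of $Z_i$ so that the result is a solution using every edge of $D^\varepsilon$ and no edge of $Y$. If all assigned edges are $\varepsilon$-admissible, this solution lies in $X^\varepsilon$.*

*Proof.* Count the edges of $Y$ as used, and define the *balances*

$$b_j=q(\text{unused edges of } E_j)-\delta\cdot\#\{\text{unassigned spare blocks of type } j\}.$$

By (2),

$$b_j=\beta_j+h\kappa_j-\kappa_{j-1}+\eta_j\quad(j=1,2,3),\qquad b_4=\tau(J)-\tfrac12-\kappa_3+\eta_4 .$$

The errors $\eta_j$ come from the exceptional cycle block, the assigned spare blocks, the control's one other edge, and $Y$. They satisfy $|\eta_4|\le20$, and $|\eta_j|\le h+20$ for $j\le3$. In case (b), $\eta_4=0$ and $|\eta_3|\le1$.

Since $\varepsilon\kappa_1=h-O(1)$ and $\varepsilon\kappa_2\ge R-4$, we get $\varepsilon b_1=h^2-O(h)$ and $\varepsilon b_2>0$. In case (a), $\varepsilon b_3\ge8h-O(1)$ and $\varepsilon b_4>0$. In case (b), $b_3=h\tau(J)+O(1)$ and $b_4=0$. Finally, $b_2,b_3,b_4$ are $O(h)$, and $\sum_{j=0}^4b_j=d\delta-q(Y)=O(h)$. Therefore

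$$\varepsilon b_j\ge0\quad(j=1,\dots,4),\qquad \varepsilon b_1=h^2-O(h),\qquad -\varepsilon b_0=h^2-O(h). \tag{5}$$

If more than $s$ spare blocks of type 0 are unassigned, set aside all but $s$ of them. Give each block set aside $\delta$ vertex-disjoint unused reserve edges of class 0 in $A$. This takes at most $2h$ edges and leaves $b_0$ unchanged. There now remain $s_j$ blocks of type $j$, with $s-2\le s_j\le s$.

Let $U_j$ be the unused edges of class $j$ in $D^\varepsilon$, and $O_j$ the other unused edges of class $j$. These two sets lie on opposite sides. The set $U_j$ lies in the union of $H$ and the cycles of at most two blocks of type 1. Its maximum degree is therefore at most $\Delta+4$.

We choose $O'_j\subseteq O_j$ with $q(U_j\cup O_j')=\delta s_j$.

- If $U_j$ lies on side $B$, then $q(U_j)\le0$, while $q(U_j\cup O_j)=\delta s_j+b_j\ge\delta s_j$ by (5).
- If $U_j$ lies on side $A$, its reserve edges give $q(U_j)\ge\delta s_j$, while $q(U_j\cup O_j)\le\delta s_j$ by (5).

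So a suitable size for $O'_j$ exists, and it is at most $|U_j|+2s\le(\Delta+5)h$.

We can take $O'_j$ of maximum degree at most $3(\Delta+5)$. For $j\ge2$ this is automatic, because $O_j\subseteq H$. For $j\le1$, (5) gives $|O_j|\ge h^2-O(h)$. Split $O_j$ into at most $2h+3$ matchings. The largest $3(\Delta+5)$ of them contain at least $(\Delta+5)h$ edges, and we choose $O'_j$ among those edges.

Now $s_j\ge12(\Delta+5)$. By Vizing's theorem and exchanges along alternating paths, each side of $U_j\cup O'_j$ splits into $s_j$ matchings whose sizes differ by at most one. Those in $B$ have at most $h/4+1$ edges. The totals on the two sides differ by $\delta s_j$, so we can pair the matchings so that each pair has $q$-weight $\delta$.

Give one pair to each of the $s_j$ blocks. Each pair leaves the same number of vertices, at least $h$, uncovered on each side. Complete these boundedly many blocks by cross edges, one after another.

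Last, complete the blocks set aside. Each has $2h$ uncovered vertices on each side. Fewer than $h$ cross edges are already used at any vertex, because there are at most $h-5$ spare blocks. So Hall's condition holds at every step. ∎

### 3.4. The dimension of the face

For each $\varepsilon$ fix a *standard configuration* of cycle states, in which all blocks of types 1 and 2 have position $\varepsilon$ and $\kappa_3=15\varepsilon$.

A *test matching* for a cycle block $i$ is a perfect matching with at most one edge outside $Z_i$. For a spare block of type $j$, it is a perfect matching with at most four inner edges, all but at most one of which are reserve edges of class $j$. For every ordinary block $i$, each edge lies in a test matching whose other edges are in $Z_i$. For cycle blocks this follows from Lemma 3.2.

Every $\varepsilon$-admissible test matching $N$ for block $i$ occurs as $x^i$ in a root in $X^\varepsilon$. Indeed, at most one edge $e$ of $N$ lies in $E(W)$ or on a cycle of another block. Proceed as follows.

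1. By Lemma 3.1(b), choose a strong $J$ of sign $\varepsilon$ that avoids $e$.
2. Extend $J$ by reserve edges of class 0 and by cross edges, avoiding $N$.
3. Take the standard configuration and assign $N$ to block $i$.
4. If another cycle block uses $e$, change its matching on the cycle through $e$.
5. Apply Lemma 3.4(a).

The same procedure can keep free a set $Y$ of up to three cross or reserve edges outside $N\cup D^\varepsilon$. It can also prescribe disjoint test matchings for two spare blocks when all their inner edges are reserve edges of their own class.

**Lemma 3.5.** *Let $\mathcal L$ be the space of linear functions $f=\sum_{i\le r}f^ix^i$ that are constant on $X^+$ and constant on $X^-$. Let $\mathcal L_0$ be the subspace in which every $f^i$ is a potential. Then $\dim\mathcal L/\mathcal L_0\le2$.*

*Proof.* Let $f\in\mathcal L$. We may add a potential to any $f^i$.

*Step 1: spare blocks.* Let $i$ be a spare block of type $j$. Given a 4-cycle of cross edges, take a root in which block $i$ uses two opposite edges and the other two are free. Exchanging the two pairs gives another root of the same sign. So the alternating sum of $f^i$ vanishes on every such 4-cycle. After adding a potential, $f^i=0$ on all cross edges.

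Next let $e,e'$ be vertex-disjoint edges of class $j$ on the same side, with $e'$ a reserve edge. Choose $\varepsilon$ so that they are not in $D^\varepsilon$. Take a test matching that contains $e$ and covers the ends of $e'$ by cross edges to vertices $w,w'$. Let $Y$ consist of $e'$ and two disjoint edges joining the ends of $e$ to $w,w'$. Exchanging along this 6-cycle stays within $X^\varepsilon$, so $f^i_e=f^i_{e'}$.

Any two edges of class $j$ on one side are both vertex-disjoint from some reserve edge of that class and side. Hence $f^i$ is constant on each side of $E_j$.

Call the sum of these two constants $\gamma$. A perfect matching of $Z_i$ with $\nu$ edges inside $B$ has $f^i$-weight $\gamma\nu$ plus a constant. Give two spare blocks of type $j$ test matchings with $\nu=0$ and $\nu=1$, and then swap them. This shows that $\gamma$ depends only on the type, and we write it $\gamma_j$. It is the difference of the $f^i$-weights of two fixed perfect matchings, so it is linear in $f$.

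It now suffices to show that $\gamma_0=\gamma_1=0$ implies $f\in\mathcal L_0$.

*Step 2: all ordinary blocks.* Fix $\varepsilon$. Let $\rho^\varepsilon$ equal $\gamma_j$ on $E_j\cap D^\varepsilon$ and 0 elsewhere, and put $\bar f^i=f^i-\rho^\varepsilon$. All of $D^\varepsilon$ is used in $X^\varepsilon$, so $\sum_i\bar f^ix^i$ is constant on $X^\varepsilon$.

For a spare block of type $j$, the vector $\bar f^i$ vanishes on cross edges and takes opposite values on the two sides of $E_j$. It thus agrees on $Z_i$ with a multiple of $q$. So the contribution of a spare block filled by Lemma 3.4 does not depend on the matching it receives.

Change the state of one cycle block $i$ in the standard configuration, keep the control fixed with a strong $J$, and complete by Lemma 3.4(a). This shows that $\bar f^i$ has the same total on all four states.

Now let $N$ be an $\varepsilon$-admissible test matching for an ordinary block $i$. Compare the root constructed above for $N$ with a root that has the same control, the standard configuration, and all spare blocks filled by Lemma 3.4. We find that $\bar f^i(N)$ does not depend on $N$.

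For a cycle block, Lemma 3.2 and (A) now show that $\bar f^i$ agrees with a potential on $Z_i$. For a spare block we already know this. Using a test matching through each other $\varepsilon$-admissible edge, we obtain:

$$f^i-\rho^\varepsilon\text{ agrees with one potential on all edges that are }\varepsilon\text{-admissible for } i. \tag{6}$$

In particular, $\rho^+-\rho^-$ agrees with a potential on $Z_i$. For a cycle block of type $j$, it therefore has the same total on the two perfect matchings of the $B$-cycle. This reads

$$h\gamma_j=\gamma_{j+1}-(h-1)\gamma_0\qquad(j=1,2,3).$$

Assume from now on that $\gamma_0=\gamma_1=0$. Then all $\gamma_j$ vanish, and $\rho^\pm=0$. The two potentials in (6) agree on $Z_i$, so they are equal. Every edge is admissible for some sign, so $f^i$ is a potential for every ordinary block.

*Step 3: the control.* Consider a perfect matching that satisfies requirement 1 of Definition 3.1 for sign $\varepsilon$. Suppose its one other edge $e$, if present, is $\varepsilon$-admissible, and that $J$ is strong if $e$ has class 4.

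Every such matching occurs as $x^1$ in $X^\varepsilon$. To see this, put the cycle block whose cycles contain $e$, if there is one, in a state avoiding $e$. Put the other blocks of types 1 and 2 in position $\varepsilon$. Choose the other states of type 3 to satisfy Lemma 3.4(a) if $J$ is strong, and Lemma 3.4(b) otherwise. This is possible because there are $R$ blocks of type 3 and $|\tau(J)|\le R/2$.

By Step 2, $f^1$ has the same total on all these matchings of a given sign. We use this three times.

First, fix $v_0\in A\setminus W$. Any other $v\in A$ is missed by some $J\in\mathcal J$. So we can exchange along any 4-cycle of cross edges through $v$ and $v_0$. After adding a potential, $f^1=0$ on all cross edges.

Second, we can add one reserve edge of class 0 on each side and recomplete by cross edges. So $f^1$ takes opposite constant values on the reserve edges of class 0 of the two sides. After subtracting a multiple of $q$, it vanishes on them too.

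Third, let $e\notin E(W)$ be any other edge. We choose $J\in\mathcal J$ that misses both ends of $e$ and has a sign for which $e$ is admissible.

- If $e$ does not meet $W$, take a strong $J$ of such a sign.
- If $e$ has an end $w\in W$, then $e$ is not of class 4, and such a $J$ exists by the definition of $\hat a^1$.

Comparing completions of $J$ and of $J\cup\{e\}$ gives $f^1_e=0$.

Thus $f^1$ is supported on $E(W)$ and is constant on the members of $\mathcal J$ of each sign. By Lemma 3.1(a), $f^1=0$. ∎

*Proof of Theorem 2.2.* Let $F$ be the face defined by (4), and let $g$ be the slack of (4). Both $X^+$ and $X^-$ are nonempty.

Given any edge $e$, choose $e^+\in D^+$ and $e^-\in D^-$ so that $e,e^+,e^-$ are pairwise vertex-disjoint. By permuting the vertices of any solution, we obtain one that uses $e$ and leaves $e^+$ and $e^-$ free. By Lemma 3.3 it is not a root. Hence $F$ is a proper face, and it is not the face $\xi_e=0$.

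Define $c$ as in Example 1.1. The function $c\xi$ equals $0$ on $X^+$ and $d\delta$ on $X^-$. So its linear part belongs to $\mathcal L$ but is not constant on $F$. By Lemma 3.5, the linear functions constant on $F$ form a space of dimension at most one modulo $\mathcal L_0$. Since $F$ is proper, it is a facet.

Now let $r<k\le n-1$. By (1), the functions

$$g_i=d\,cx^i-c\xi\qquad(r<i\le\min\{k,n-2\})$$

vanish on $F^k$, as does $g$. Here $\xi$ still refers to the first $r$ blocks. We show that these functions are linearly independent on $P^k$. Suppose $\alpha g+\sum_i\alpha_ig_i=0$ on $P^k$.

The vector $c$ is not a potential. Indeed, a potential that vanishes on the cross edges is a multiple of $q$, whereas $c$ takes both values 0 and 1 inside $A$. By Lemma 2.1, some 1-factorization of $K_n$ has two members of different $c$-weight. Using them as blocks $i$ and $n-1$, in both orders, gives $\alpha_i=0$.

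By (B), a solution of $P^r$ outside $F$ extends to $P^k$, so $\alpha=0$ as well. Thus $F^k$ satisfies $1+\min\{k,n-2\}-r$ equations that are independent on $P^k$. ∎

## 4. Applications

### 4.1. The Disjoint Perfect Matchings Problem

Let $r^*(n)$ be the least $r$ for which some facet of $P^r$, other than a capacity facet, fails to lift to a facet of some $P^k$. For all sufficiently large even $n$, Theorems 2.1 and 2.2 give

$$\lfloor n/4\rfloor\ \le\ r^*(n)\ \le\ \lceil n/4\rceil+C .$$

We have not tried to make $C$ small, and we make no claim about facets with $r>n/2-C$.

The case $r=1$ of Theorem 2.1 is, for large $n$, the statement of [6, Section 3.1]. The argument given there lifts sequentially from the face on which the other blocks vanish. For perfect matchings that face is empty, and our proof does not rely on it.

The polytope $P^{n-1}$ is the convex hull of single round robin schedules (see e.g. [4]). So, for a large number $n$ of teams, every non-capacity facet for at most $\lfloor n/4\rfloor-1$ rounds is a facet for the whole tournament. A bounded number of further rounds is enough to destroy this guarantee.

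### 4.2. The classes $\mathcal C_A$ and $\mathcal C_B$

In the class $\mathcal C_A$ of [6], every block admits the zero vector and all unit vectors. This covers the Multiple Knapsack Problem when each item fits each knapsack. Here there is no threshold, as the argument of [6] works for any number of blocks. A non-capacity facet has, for each element, a root that leaves this element free. Padding all roots with zeros, and these roots also with one unit vector, gives the required affinely independent points.

The completion property of $\mathcal C_B$ has no such extension. Let $n$ be large and $r\le n/2-1$. By (B), every solution of $P^r$ extends to a 1-factorization of $K_n$. By reordering the new blocks, any free edge can be placed in any one of them. This is the condition of $\mathcal C_B$ with one block replaced by a group of $r$ blocks. Theorem 2.2 shows that it does not imply zero lifting: the lifted face can have codimension $n-1-r$ or more.

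We have not determined the corresponding threshold for the Peripatetic Salesman Problem.

## References

[1] E. Balas, "Disjunctive Programming", Annals of Discrete Mathematics 5, (1979), 3-51.

[2] R. Chen, O. Günlük, and A. Lodi, "Recovering Dantzig-Wolfe Bounds by Cutting Planes", arXiv:2301.13149, (2023).

[3] B. Csaba, D. Kühn, A. Lo, D. Osthus, and A. Treglown, "Proof of the 1-Factorization and Hamilton Decomposition Conjectures", Memoirs of the American Mathematical Society 244, no. 1154, (2016).

[4] J. van Doornmalen, C. Hojny, R. Lambers, and F.C.R. Spieksma, "Integer Programming Models for Round Robin Tournaments", European Journal of Operational Research 310, (2023), 24-33.

[5] J. Edmonds, L. Lovász, and W.R. Pulleyblank, "Brick Decompositions and the Matching Rank of Graphs", Combinatorica 2, (1982), 247-274.

[6] G. Felici and C. Gentile, "General Polyhedral Properties of Integer Block Structured Problems", IASI-CNR Report R. 497, (1999). Our citations refer to this report. See also "Zero-Lifting for Integer Block Structured Problems", Journal of Combinatorial Optimization 7, (2003).

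[7] C. Helmberg, "The m-Cost ATSP", ZIB Preprint SC 99-48, (1999).

[8] G.L. Nemhauser and L.A. Wolsey, "Integer and Combinatorial Optimization", Wiley, New York (1988).
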